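# Convergence rates of the dual Fletcher–Reeves method for control constrained parabolic optimal control problems without strict complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fenchel dual of a linear parabolic optimal control problem with box constraints on the control is unconstrained, and it has been proposed to solve it by the Fletcher–Reeves method without restarts. The dual functional need not have a Hessian at its minimizer. We prove convergence rates for this method with exact line search. They hold for all targets and starting points, and uniformly for backward Euler finite element discretizations. The number of iterations that reduce the dual error by the factor $e^{-\tau}$ is at most
$$C\kappa^4\min\Big\{e^{\tau},\ \tau^3\exp\Big(C\gamma^{-1}\sum_{j\le\tau}\sigma_j^2\Big)\Big\},$$
where $\gamma$ is the regularization parameter, $\sigma_j$ are the singular values of the control-to-state operator, and $\kappa=1+\sigma_1^2/\gamma$. This number is polynomial in $\tau$ in one and two space dimensions. In every dimension the error decays faster than any power of the iteration counter. Under a measure condition on the optimal adjoint state, the convergence is Q-linear.

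We also show that the sum in the exponent has the correct order when the singular values decay as for the heat equation in dimension at least three, or in dimension two with small $\gamma$. These lower bounds use specially constructed operators and variable control bounds, not the heat equation itself.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain, $O\subset\Omega$ an open set, $Q=\Omega\times(0,T)$ and $\mathcal O=O\times(0,T)$. Our model problem is
$$\min_{u\in\mathcal C}\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\gamma2\|u\|_{L^2(\mathcal O)}^2,\qquad \mathcal C=\{u\in L^2(\mathcal O):a\le u\le b\},\tag{1.1}$$
where the state solves
$$\partial_ty-\nu\Delta y+a_0y=u\chi_{\mathcal O}\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0.\tag{1.2}$$
Here $\gamma,\nu>0$, $0\le a_0\in L^\infty(Q)$ and $y_d\in L^2(Q)$. We write $y=Su$.

Such problems are commonly solved by ADMM [12] or by semismooth Newton methods. A globally convergent Newton method for the dual problem is analyzed in [13]. Wang [14] observed that the dual problem is unconstrained and continuously differentiable, and applied to it the conjugate gradient method of Fletcher and Reeves [5], without restarts. The method, called Dual+FRCG, costs two parabolic solves per iteration. The iteration counts reported in [14] are small and do not grow under mesh refinement, but no convergence theorem is given.

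The general theory of the Fletcher–Reeves method gives little information on these counts. Global convergence is due to Zoutendijk [15] and Al-Baali [1]. Cohen's local rate [2] needs restarts, finite dimension and higher derivatives. Without restarts, the search direction can remain almost orthogonal to the gradient, as Powell [11] pointed out. Das Gupta, Freund, Sun and Taylor [3] proved a nonasymptotic bound for smooth strongly convex functions, with a contraction factor that tends to one as the iteration proceeds. Restarting restores linear convergence, and hybrid methods attain optimal bounds [9], but these are different algorithms. The dual of (1.1) presents a further difficulty: its gradient contains a pointwise projection, and need not be differentiable at the solution when strict complementarity fails.

Let $N(\tau)$ be the number of iterations, with exact line search, needed to reduce the error in the dual functional by the factor $e^{-\tau}$. Let $\kappa=1+\|S\|^2/\gamma$. An elementary argument valid for all smooth strongly convex functions gives $N(\tau)\le e^{\kappa\tau}$. In the present paper we prove the following.

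1. For every bounded operator $S$ and all box constraints, $N(\tau)\le C\kappa^4e^\tau$ and $N(\tau)\le C\kappa^4\tau^3\exp(61\gamma^{-1}\sum_{j\le\tau}\sigma_j^2)$, with an absolute constant $C$ (Theorem 3.1).
2. For (1.1)–(1.2) this gives $N(\tau)=O(\tau^3)$ if $n=1$, a polynomial bound of degree $3+O(1/\gamma)$ if $n=2$, and $\log N(\tau)=O(\tau^{(n-2)/(n+2)})$ if $n\ge3$. The constants do not depend on the target, the bounds, the starting point or the mesh (Theorem 3.2).
3. Under a measure condition on the optimal adjoint state, the convergence is Q-linear (Theorem 3.3).
4. Among all operators with $\sigma_j^2/\gamma\le\Lambda j^{-\alpha}$ for large $j$, and with variable control bounds allowed, the worst growth of $\log N(\tau)$ has exactly the order $\Lambda\sum_{j\le\tau}j^{-\alpha}$. This holds for $0<\alpha<1$, and for $\alpha=1$ if $\Lambda$ is large (Theorem 4.1).

The upper bounds start from an identity for linear conjugate gradients that goes back to Hestenes and Stiefel [7]. For the dual functional this identity holds up to two errors of the trapezoidal rule. We control the first by noting that the adjoint state at a given point must change its direction of motion between two crossings of the same threshold. We control the second by noting that each point contributes mainly at one scale of the error.

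Section 2 recalls the dual problem and the algorithm. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 contains conclusions. The construction behind the lower bounds is carried out in the Appendix.

**Remark.** We analyze the framework of [14, Section 3.1], which uses exact line search. The experiments in [14] use an Armijo rule, which our results do not cover. Exact line search needs no additional parabolic solves; see Section 2.3.

## 2 The dual problem

### 2.1 Preliminaries

Let $H$ be a real Hilbert space, $\mathcal O$ a $\sigma$-finite measure space with points $\xi$, and $S:L^2(\mathcal O)\to H$ a bounded linear operator. The bounds $a,b$ may be measurable functions, provided that $\mathcal C\ne\emptyset$. The dual of
$$\min_{u\in\mathcal C}\ \tfrac12\|Su-y_d\|^2+\tfrac\gamma2\|u\|^2\tag{2.1}$$
is the minimization over $H$ of
$$J(q)=\tfrac12\|q\|^2-\langle y_d,q\rangle+\int_{\mathcal O}\theta_\xi(S^*q(\xi))\,d\xi,\qquad \theta_\xi(p)=\max_{a(\xi)\le u\le b(\xi)}\big(pu-\tfrac\gamma2u^2\big).$$
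Its gradient is
$$\nabla J(q)=q-y_d+S\operatorname{Pr}_{\mathcal C}(S^*q/\gamma),\tag{2.2}$$
where $\operatorname{Pr}$ denotes projection. If $\bar q$ is the minimizer and $\bar p=S^*\bar q$, then $\bar u=\operatorname{Pr}_{\mathcal C}(\bar p/\gamma)$ and $\bar y=y_d-\bar q$ solve (2.1); see [13, 14].

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S$. They are defined by the min–max principle, so $S$ need not be compact. Put
$$K=\gamma^{-1/2}S^*,\qquad \kappa=1+\|K\|^2,\qquad \Sigma_\tau=\gamma^{-1}\sum_{j=1}^{\tau}\sigma_j^2 .$$
From now on $x=q-\bar q$ denotes the error. Since $\nabla J(\bar q)=0$,
$$f(x):=J(\bar q+x)-J(\bar q)=\tfrac12\|x\|^2+\int_{\mathcal O}B_\xi(Kx(\xi))\,d\xi,\tag{2.3}$$
where $B_\xi(s)=\theta_\xi(\bar p+\sqrt\gamma\, s)-\theta_\xi(\bar p)-\sqrt\gamma\,\bar u s$. The function $B_\xi''$ is the indicator function of an interval. Hence
$$B_\xi(0)=B_\xi'(0)=0,\qquad 0\le B_\xi''\le1,\qquad \mathfrak b_\xi(\mathbb R)\le2,\tag{2.4}$$
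where $\mathfrak b_\xi=|dB_\xi''|$ is the total variation measure.

In particular $f$ is $1$-strongly convex and $\nabla f$ is $\kappa$-Lipschitz. With $g=\nabla f(x)$ we have
$$\|x\|^2\le2f(x)\le\|g\|^2,\qquad \langle g,x\rangle\ge f(x).\tag{2.5}$$
Since $2B_\xi\ge(B_\xi')^2$, the primal approximations $u=\operatorname{Pr}_{\mathcal C}(S^*q/\gamma)$ and $y=y_d-q$ satisfy
$$\|y-\bar y\|^2+\gamma\|u-\bar u\|^2\le2f(x).$$
Thus every rate for $f$ is also a rate for the state and the control.

### 2.2 The parabolic problem and its discretization

For (1.1)–(1.2) we have $H=L^2(Q)$ and $S^*q=p|_{\mathcal O}$, where
$$-\partial_tp-\nu\Delta p+a_0p=q,\qquad p|_{\partial\Omega}=0,\qquad p(T)=0.$$
The discretization of [14, Section 3.3] also has the form (2.1). There $H$ consists of finite element functions that are piecewise constant in time. The function $p$ is computed by the implicit Euler method with uniform step $\Delta t$ and a Galerkin method in a subspace of $H_0^1(\Omega)$. On each time step, $a_0$ is replaced by a function with values in $[0,\|a_0\|_\infty]$. The projection is applied pointwise.

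**Lemma 2.1.** *In both the continuous and the discrete case,*
$$\sigma_j^2\le C_S\,j^{-4/(n+2)},\qquad \|S^*q\|^2_{L^{2+4/n}(\mathcal O)}\le C_S\|q\|^2,$$
*where $C_S$ depends only on $\Omega,T,\nu$ and $\|a_0\|_\infty$.*

*Proof.* Testing the equation with $p$ bounds $p$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$. The Gagliardo–Nirenberg inequality then gives the second estimate.

Let $\mathcal G$ be the map $q\mapsto p$ on $L^2(Q)$, and let $\mathcal G_0$ be the same map for $a_0=0$. Since $\mathcal G=\mathcal G_0(I-a_0\mathcal G)$, it suffices to estimate the singular values of $\mathcal G_0$.

The Dirichlet eigenvalues of $-\Delta$ satisfy $\lambda_i\ge ci^{2/n}$, and their Galerkin approximations are no smaller. In the corresponding eigenbasis, the nonzero part of $\mathcal G_0$ is the direct sum of the operators $(\mathcal D+\nu\lambda_i)^{-1}$. Here $\mathcal D$ is $-\partial_t$, or its difference quotient, with zero terminal value. Since $\langle\mathcal Dw,w\rangle\ge0$,
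$$\|(\mathcal D+\nu\lambda_i)w\|^2\ge\|\mathcal Dw\|^2+\nu^2\lambda_i^2\|w\|^2 .$$
The $l$-th smallest singular value of $\mathcal D$ is $(l-\frac12)\pi/T$ in the continuous case and $\frac2{\Delta t}\sin\frac{(2l-1)\pi}{4T/\Delta t+2}$ in the discrete case. Both are at least $2l/(3T)$. Hence at most $CR\cdot R^{n/2}$ singular values of $\mathcal G_0$ exceed $1/R$. This is the first estimate. ∎

### 2.3 FR-CG framework for the dual problem

Choose $q^0\in H$, and write $g_k=\nabla J(q^k)$ and $d_0=-g_0$. As long as $g_k\neq0$, the method performs the following steps.

- **(a)** Compute $\rho_k=\arg\min_{\rho}J(q^k+\rho d_k)$.
- **(b)** Set $q^{k+1}=q^k+\rho_kd_k$.
- **(c)** Set $d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2\|g_k\|^{-2}d_k$.

By (2.2), the derivative of the function minimized in (a) is
$$\langle q^k+\rho d_k-y_d,d_k\rangle+\big\langle\operatorname{Pr}_{\mathcal C}\big((S^*q^k+\rho S^*d_k)/\gamma\big),S^*d_k\big\rangle .$$
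Once $S^*d_k$ is known, (a) is therefore a monotone scalar equation. Each iteration applies $S$ once and $S^*$ once.

Put $x_k=q^k-\bar q$ and $f_k=f(x_k)$. For integers $\tau\ge1$ define
$$N(\tau)=\min\{k:f_k\le e^{-\tau}f_0\}.$$
The quantities below are considered only up to termination. As in the classical convergence proofs [1, 15], we normalize $v_k=-d_k/\|g_k\|^2$. With $t_k=\rho_k\|g_k\|^2$, the method reads $v_0=g_0/\|g_0\|^2$ and
$$x_{k+1}=x_k-t_kv_k,\qquad \langle g_{k+1},v_k\rangle=0,\qquad v_{k+1}=v_k+\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{2.6}$$

**Lemma 2.2.** *Let $V_k=\|v_k\|^2$ and $I_k=V_kf_k$. Then*
$$V_k-V_{k-1}=\|g_k\|^{-2},\qquad 0<t_kV_k\le1,\qquad |\langle x_k,v_k\rangle|\le\sqrt{2I_k},$$
$$I_0\le\tfrac12,\qquad I_k\le I_{k-1}+\tfrac12,\qquad f_{k+1}\le\Big(1-\frac1{2\kappa I_k}\Big)f_k.\tag{2.7}$$

*Proof.* The first identity and $\langle g_k,v_k\rangle=1$ follow from (2.6). The function $t\mapsto f(x_k-tv_k)$ has derivative $-1$ at zero and second derivative between $V_k$ and $\kappa V_k$. Hence $0<t_kV_k\le1$ and $f_k-f_{k+1}\ge1/(2\kappa V_k)$. The remaining assertions follow from (2.5). ∎

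In particular $f_k\le(k+1)^{-1/\kappa}f_0$, so the method converges. A better rate requires a better bound on $I_k$.

## 3 Convergence analysis of the first-order algorithm

### 3.1 Two errors of the trapezoidal rule

Define $\delta_k=t_k-2(f_k-f_{k+1})$. From (2.6) we obtain the identity
$$R_k:=\langle x_k,v_k\rangle-\langle x_{k-1},v_{k-1}\rangle+V_{k-1}\delta_{k-1}=\langle g_k,x_k\rangle(V_k-V_{k-1})-2V_{k-1}(f_{k-1}-f_k).\tag{3.1}$$
For quadratic $f$ one has $\delta_k=0$ and $\langle g_k,x_k\rangle=2f_k$. Then (3.1) gives $2I_k=\langle x_k,v_k\rangle$, so $I_k\le\frac12$. To measure the deviation from this case, let
$$\mathcal E_\xi(s,s')=\big(B_\xi'(s)+B_\xi'(s')\big)(s-s')-2\big(B_\xi(s)-B_\xi(s')\big).$$
This function is antisymmetric. For $s'<s$, integration by parts gives
$$\mathcal E_\xi(s,s')=\int_{(s',s)}(s-c)(c-s')\,dB_\xi''(c).\tag{3.2}$$
Since $t_k=\langle g_k+g_{k+1},x_k-x_{k+1}\rangle$, we have
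$$\delta_k=\int_{\mathcal O}\mathcal E_\xi(Kx_k,Kx_{k+1})\,d\xi,\qquad \langle g_k,x_k\rangle-2f_k=\int_{\mathcal O}\mathcal E_\xi(Kx_k,0)\,d\xi.\tag{3.3}$$

**Lemma 3.1.** *For $i\le l$,*
$$\sum_{k=i}^{l-1}V_k|\delta_k|\le\frac\kappa2\Big(1+\sqrt{(l-i)\log(V_l/V_i)}\Big).$$

*Proof.* We may assume $i<l$. Let $\hat v_k=v_k/\|v_k\|$, $w_k=K\hat v_k$ and $s_k=Kx_k$. Then $s_k-s_{k+1}=t_k\sqrt{V_k}\,w_k$.

Fix $\xi$. Let $\chi_k(c)$ be $1$ if $c$ lies strictly between $s_k(\xi)$ and $s_{k+1}(\xi)$, and $0$ otherwise. By (3.2) and $t_kV_k\le1$,
$$V_k|\mathcal E_\xi(s_k,s_{k+1})|\le\frac14\int w_k^2\,\chi_k(c)\,d\mathfrak b_\xi(c).$$
For fixed $c$, put $\epsilon_k=\frac12$ if $s_k>c$ and $\epsilon_k=-\frac12$ otherwise. Then $w_k^2\chi_k(c)\le(\epsilon_k-\epsilon_{k+1})\,w_k|w_k|$. Summation by parts yields
$$\sum_{k=i}^{l-1}w_k^2\chi_k(c)\le\frac12\big(w_i^2+w_{l-1}^2\big)+\frac12\sum_{k=i+1}^{l-1}|w_k-w_{k-1}|\big(|w_k|+|w_{k-1}|\big).$$
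We integrate in $c$ and then in $\xi$. Using $\mathfrak b_\xi(\mathbb R)\le2$ and the Cauchy–Schwarz inequality, we get
$$\sum_{k=i}^{l-1}V_k|\delta_k|\le\frac{\|K\|^2}2\Big(1+\sum_{k=i+1}^{l-1}\|\hat v_k-\hat v_{k-1}\|\Big).$$
Finally, (2.6) gives
$$\|\hat v_k-\hat v_{k-1}\|^2=2\big(1-\sqrt{V_{k-1}/V_k}\big)\le\log(V_k/V_{k-1}).$$
Another application of the Cauchy–Schwarz inequality completes the proof. ∎

We divide the iterations into the finite blocks
$$\mathcal B_j=\{k:e^{-j}<f_k/f_0\le e^{1-j}\},\qquad j\ge1,$$
so that $N(\tau)=\sum_{j\le\tau}|\mathcal B_j|$. Put $r_j=(2e^{1-j}f_0)^{1/2}$. For $k\in\mathcal B_j$ we have $\|x_k\|\le r_j$ and $f_k\ge r_j^2/(2e)$. Define
$$\omega_j=\max_{k\in\mathcal B_j}\Big(\frac{2f_k}{\langle g_k,x_k\rangle}-1\Big)_+,$$
with $\omega_j=0$ if the block is empty. By (2.5), $\omega_j\le1$.

**Lemma 3.2.** *For every $\tau\ge1$ we have $\sum_{j\le\tau}\omega_j\le61\,\Sigma_\tau$.*

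*Proof.* Let $z_j=x_k/r_j$, where $k$ attains the maximum in $\omega_j$, and let $z_j=0$ for an empty block. Then $\|z_j\|\le1$. By (2.5), (3.2) and (3.3),
$$\omega_j\le2e\int_{\mathcal O}\int c_j\,\big(|Kz_j|-c_j\big)_+\,d\mathfrak b_\xi(c)\,d\xi,\qquad c_j=|c|/r_j .$$

Let $P$ be the spectral projection of $K^*K$ for the interval $(\sigma_\tau^2/\gamma,\infty)$. Its rank is less than $\tau$. Let $(e_i)$ be an orthonormal basis of its range, and put $W=(\sum_i|Ke_i|^2)^{1/2}$. Then $\|W\|^2\le\Sigma_\tau$, and $|KPz_j|\le W$ almost everywhere. The remainders $h_j=K(I-P)z_j$ satisfy
$$\sum_{j\le\tau}\|h_j\|^2\le\tau\sigma_\tau^2/\gamma\le\Sigma_\tau .$$

Pointwise we have
$$c_j\big(|Kz_j|-c_j\big)_+\le c_j\big(W-\tfrac12c_j\big)_++c_j\big(|h_j|-\tfrac12c_j\big)_+\le c_jW\,\mathbf 1_{\{c_j<2W\}}+\tfrac12h_j^2 .$$
The numbers $c_j$ form a geometric sequence with ratio $\sqrt e$. The first terms on the right therefore sum to at most $2W^2/(1-e^{-1/2})\le5.1\,W^2$. Hence
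$$\sum_{j\le\tau}\omega_j\le4e\,(5.1+0.5)\,\Sigma_\tau\le61\,\Sigma_\tau .\qquad ∎$$

### 3.2 The global bound

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every problem (2.1), every $q^0$ and every integer $\tau\ge1$, the method (a)–(c) satisfies*
$$N(\tau)\le C\kappa^4\min\big\{e^\tau,\ \tau^3e^{61\Sigma_\tau}\big\}.$$
*In particular, if $S$ is compact, then $f_k$ tends to zero faster than every power of $1/k$. If $S$ is Hilbert–Schmidt, then $N(\tau)=O(\tau^3)$.*

*Proof.* Let $M_0=1$, and let $M_j$ be the maximum of $1$ and of all $I_k$ with $k\in\mathcal B_1\cup\dots\cup\mathcal B_j$. By (2.7),
$$|\mathcal B_j|\le1+2\kappa M_j\le3\kappa M_j.\tag{3.4}$$
We claim that
$$\sqrt{M_j}\le e^{\omega_j/2}\sqrt{M_{j-1}}+23\,\kappa^{3/2}.\tag{3.5}$$

We may assume that $M:=M_j>M_{j-1}$, so that $M=I_l$ for some $l\in\mathcal B_j$. Write $\omega=\omega_j$, and let $i$ be the first index of $\mathcal B_j$ with $V_i\ge e^{-3}V_l$. Either $i=0$, or $i-1$ lies in an earlier block, or $I_{i-1}\le e^{-3}V_l\cdot ef_l$. By (2.7), in all three cases
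$$I_i\le\max\{M_{j-1},e^{-2}M\}+\tfrac12.\tag{3.6}$$

Let $i<k\le l$. We use the convexity of $s\mapsto s^{1+\omega}$, the inequality $2f_k\le(1+\omega)\langle g_k,x_k\rangle$ and (3.1) to obtain
$$V_kf_k^{1+\omega}-V_{k-1}f_{k-1}^{1+\omega}\le f_k^\omega\Big[f_k(V_k-V_{k-1})-(1+\omega)V_{k-1}(f_{k-1}-f_k)\Big]\le\frac{1+\omega}2f_k^\omega R_k.\tag{3.7}$$
We have $l-i\le2\kappa M$ and $\log(V_l/V_i)\le3$. By Lemmas 2.2 and 3.1, every partial sum $R_{i+1}+\dots+R_k$ with $k\le l$ is at most
$$2\sqrt{2M}+\frac\kappa2\big(1+\sqrt{6\kappa M}\big)\le4.6\,\kappa^{3/2}\sqrt M .$$
The weights $f_k^\omega$ are positive and nonincreasing. Summing (3.7) by parts therefore gives
$$Mf_l^\omega\le f_i^\omega\big(I_i+4.6\,\kappa^{3/2}\sqrt M\big).$$
With $f_i\le ef_l$, $\omega\le1$ and (3.6), we arrive at
$$M\le\max\{e^\omega M_{j-1},\,e^{-1}M\}+14\,\kappa^{3/2}\sqrt M .$$
Either value of the maximum implies (3.5).

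Iterating (3.5) gives
$$\sqrt{M_j}\le24\,\kappa^{3/2}j\exp\Big(\frac12\sum_{i\le j}\omega_i\Big).$$
Iterating it with the bound $\omega_i\le1$ gives instead $\sqrt{M_j}\le37\kappa^{3/2}e^{j/2}$. The estimate of $N(\tau)$ follows from (3.4) and Lemma 3.2. Finally, $\Sigma_\tau=o(\tau)$ for compact $S$, and $\Sigma_\tau$ is bounded if $S$ is Hilbert–Schmidt. ∎

**Remark.** The proof uses only (2.3) and (2.4). After rescaling $K$, it applies to all convex integrands whose second derivatives are uniformly bounded and of uniformly bounded variation. This includes (2.1) with an additional $L^1$ control cost. It also includes Huber, squared hinge and logistic regression with a quadratic penalty.

### 3.3 Application to the parabolic problem

**Theorem 3.2.** *For (1.1)–(1.2), and for every discretization described in Section 2.2, the method (a)–(c) satisfies*
$$N(\tau)\le\begin{cases}C\tau^3,&n=1,\\[2pt] C\tau^{3+C'/\gamma},&n=2,\\[2pt] C\tau^3\exp\big(C'\gamma^{-1}\tau^{\frac{n-2}{n+2}}\big),&n\ge3.\end{cases}$$
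*Here $C'$ depends only on $n$ and $C_S$, and $C$ depends in addition on $\gamma$. Neither depends on $y_d$, $a$, $b$, $O$, $q^0$, the mesh or the time step.*

*Proof.* By Lemma 2.1, $\Sigma_\tau\le C_S\gamma^{-1}\sum_{j\le\tau}j^{-4/(n+2)}$. Insert this into Theorem 3.1. ∎

A linear rate follows from a measure condition of the type used for bang-bang controls in [4].

**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that for some $C_0>0$, $\beta\in(0,1]$ and $\eta\in[0,1]$,*
$$\operatorname{meas}\{\xi\in\mathcal O:\operatorname{dist}(\bar p(\xi)/\gamma,\{a,b\})\le r\}\le C_0(r^\beta+\eta)\qquad\text{for all }r>0.\tag{3.8}$$
*Then $f_{k+1}\le(1-c)f_k$ as long as $f_k>f_0\exp(-\eta^{-2/(n+2)})$, and for all $k$ if $\eta=0$. The constant $c>0$ depends only on $n,C_S,\gamma,C_0,\beta$ and an upper bound for $f_0$.*

*Proof.* Let $Y_k=2I_k-\langle x_k,v_k\rangle$. Then $Y_0\le1$ and $Y_k\ge I_k-\frac12$. By (3.1),
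$$Y_k-Y_{k-1}=\frac{2f_k-\langle g_k,x_k\rangle}{\|g_k\|^2}+V_{k-1}\delta_{k-1}.\tag{3.9}$$

Let $k\in\mathcal B_j$. Both integrands in (3.3) vanish outside the set
$$E_k=\big\{\operatorname{dist}(\bar p/\gamma,\{a,b\})\le\gamma^{-1}\max(|S^*x_k|,|S^*x_{k+1}|)\big\}.$$
Condition (3.8) with $r=\sqrt{r_j}$ and Chebyshev's inequality give $|E_k|\le C(r_j^{\beta/2}+r_j+\eta)$. Moreover, $|\mathcal E_\xi(s,s')|\le\frac12(s-s')^2$. By Hölder's inequality, Lemma 2.1, $\|x_k\|\le\|g_k\|$ and $t_kV_k\le1$,
$$\frac{|2f_k-\langle g_k,x_k\rangle|}{\|g_k\|^2}+V_k|\delta_k|\le\epsilon_j:=C\big(r_j^{\beta/2}+r_j+\eta\big)^{2/(n+2)}.$$

We sum (3.9), using (3.4) and the consequence $M_i\le625\kappa^3M_{i-1}$ of (3.5). This gives
$$M_j\le\tfrac32+C\sum_{i\le j}\epsilon_iM_{i-1}.$$
For $j\le1+\eta^{-2/(n+2)}$ the sum $\sum_{i\le j}\epsilon_i$ is uniformly bounded. The discrete Gronwall lemma then bounds $M_j$, and (2.7) gives the assertion. ∎

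**Remark.** Suppose that the continuous problem satisfies (3.8) with $\eta=0$, and that the discrete adjoint state $\bar p_h$ satisfies $\|\bar p_h-\bar p\|_{L^2(\mathcal O)}\le\gamma\epsilon$ with $\epsilon\le1$. By Chebyshev's inequality, $\bar p_h$ satisfies (3.8) with constant $C_0+1$ and $\eta=\epsilon^{\beta/2}$. The discrete iteration thus contracts at a mesh-independent rate until the relative error reaches $\exp(-\epsilon^{-\beta/(n+2)})$.

## 4 Sharpness of the dependence on the singular values

**Theorem 4.1.** *There are absolute constants $c>0$ and $\Lambda_0\ge1$ with the following property. Let $0\le\alpha\le1$ and $\Lambda>0$. Assume $\Lambda\le1$ if $\alpha=0$, and $\Lambda\ge\Lambda_0$ if $\alpha=1$. Then there are a problem (2.1), with $\gamma=1$ and finite measurable bounds $a,b$, and a starting point such that $\sigma_j^2\le\Lambda j^{-\alpha}$ for all large $j$, while*
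$$\log N(\tau)\ge c\Lambda\sum_{j\le\tau}j^{-\alpha}\qquad\text{for all large }\tau.$$

For every problem with $\gamma=1$ and this decay, Theorem 3.1 gives $\log N(\tau)\le65\Lambda\sum_{j\le\tau}j^{-\alpha}$ for large $\tau$. The two bounds therefore agree up to absolute constants. The decay in Lemma 2.1 corresponds to $\alpha=4/(n+2)$. The case $\alpha=0$ shows that, without compactness, the convergence can be merely algebraic.

In our example the iterates spiral inwards in a plane, where an angular momentum is conserved. A resonance transfers them to a new plane and increases the momentum by a small factor, and this is repeated on successive scales. The construction is inspired by energy growth in slowly varying Hamiltonian systems [6], but uses no result from that theory.

### 4.1 A single stage

We regard $\mathbb C$ as a real plane. An *orbit* of a vector field is a sequence of states $(x_k,v_k)$ satisfying (2.6), where $g_k$ is the value of the field at $x_k$. For the gradient of a strictly convex function, an orbit with $v_0=g_0/\|g_0\|^2$ is the Fletcher–Reeves sequence.

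Suppose that on some plane the field is $\lambda(|z|)z$ with $\lambda>0$. We say that a state in this plane has *momentum* $\ell>0$ if $\bar xv=1/\lambda(|x|)-\mathrm i\ell$. Direct substitution shows that (2.6) is then satisfied by
$$x_{k+1}=x_ke^{\mathrm i\vartheta}\cos\vartheta,\qquad \tan\vartheta=\frac1{\lambda(|x_k|)\ell},\tag{4.1}$$
and that the new state again has momentum $\ell$.

A measure $\mathfrak m$ on the pairs $(\zeta,c)\in\mathbb C^3\times(0,\infty)$ is called *invariant* if it is unchanged by rotating any one coordinate of $\zeta$. Its *cost* is $\int(|\zeta|^2+c^2)\,d\mathfrak m$. It *dominates* a function $\psi$ on $\mathbb C^3$ if
$$\nabla\psi(z)=\int\varsigma(\zeta,c)\,\zeta\,\operatorname{Pr}_{[0,c]}\langle\zeta,z\rangle\,d\mathfrak m\qquad\text{for all }z,$$
with a measurable function $\varsigma$ satisfying $|\varsigma|\le1$.

**Lemma 4.1.** *There are absolute constants $m_0,C_1\ge1$ and $\varrho\in(0,1)$ with the following property. Let $m\ge m_0$ be an integer, and let*
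$$0<\lambda\le\lambda'\le(1+1/m)\lambda,\qquad \lambda'\ell\ge m^{12}.$$
*Then there is an invariant measure $\mathfrak m$ of cost at most $C_1\lambda/m$ such that the following holds. For every state in the $z_1$-plane with $e^{-1}<|x|\le1$ and $\bar xv=1/\lambda'-\mathrm i\ell$, there is a smooth function $\psi(z_0,z_1,z_2)$, dominated by $\mathfrak m$, with these properties.*

1. *It is supported in $\{|z_0|\le e^{-1},\ e\varrho\le|(z_1,z_2)|\le e^{-1}\}$.*
2. *The gradient of $\frac12(\lambda'|z_1|^2+\lambda|z_2|^2)+\psi$ has an orbit that starts at $(x,v)$, stays in $\{z_0=0\}$, and has decreasing norms $|x_k|$.*
3. *This orbit reaches $\{|z|\le\varrho\}$, after at least $(\lambda'\ell)^2$ steps. Its first state there lies in the $z_2$-plane, satisfies $|x_k|>\varrho/e$, and has momentum $(1+1/m)\ell$.*

*Proof.* See the Appendix. ∎

### 4.2 Proof of Theorem 4.1

*Step 1: parameters.* Put $C_2=\max\{m_0,12C_1\}$ and $s_j=\Lambda j^{-\alpha}/20$. Choose $j_1\ge6C_2$ with $s_{j_1}\le1$. For $j\ge j_1$ let
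$$m_j=\lceil C_2/s_j\rceil,\qquad \lambda_j=1+s_j .$$
For $j_0\le j<j_1$, where the integer $j_0$ is chosen below and may be negative, let
$$m_j=m_{j_1},\qquad \lambda_j=(1+1/m_j)\lambda_{j+1}.$$
Set $\lambda_{j_0-1}=\lambda_{j_0}$, $\ell_{j_0}=1/10$ and $\ell_{j+1}=(1+1/m_j)\ell_j$.

For $j\ge j_1$ we have $1\le\lambda_j/\lambda_{j+1}\le1+s_j/j\le1+1/(3m_j)$. For all $j\ge j_0$,
$$C_1\lambda_{j+1}/m_j\le(\lambda_{j+1}-1)/3.\tag{4.2}$$
The product $\lambda_j\ell_j$ is constant for $j_0\le j\le j_1$. Afterwards it grows at each step by a factor of at least $1+1/(2m_j)$. Hence
$$\lambda_j\ell_j\ge\frac{\lambda_{j_0}}{10}\exp\Big(\frac1{6C_2}\sum_{j_1\le i<j}s_i\Big).\tag{4.3}$$

We take $\Lambda_0=1440\,C_2$. Since $m_j^{12}=O(j^{12\alpha})$, the exponential in (4.3) divided by $m_j^{12}$ has a positive lower bound, independent of $j$ and $j_0$. Also $\lambda_{j_0}\to\infty$ as $j_0\to-\infty$. We can therefore fix $j_0$ such that $\lambda_{j_0}\ge50$ and $\lambda_j\ell_j\ge m_j^{12}$ for all $j\ge j_0$.

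*Step 2: a rotationally symmetric field.* Let $H$ be the Hilbert sum of planes $\mathbb C$ indexed by $j\ge j_0-1$. For $j\ge j_0$, apply Lemma 4.1 with $(m,\lambda',\lambda,\ell)=(m_j,\lambda_j,\lambda_{j+1},\ell_j)$. Place the resulting measure on the planes $j-1,j,j+1$, multiply the variable $c$ by $\varrho_j=\varrho^{j-j_0}$, and call the result $\mathfrak m_j$. This corresponds to the scaling
$$\psi\mapsto\varrho_j^2\psi(\cdot/\varrho_j),\qquad (x,v)\mapsto(\varrho_jx,\,v/\varrho_j),$$
which preserves orbits and momenta.

With $c'=\max\{c,|\zeta|\}$, define
$$F_j(z)=\int\zeta\,\operatorname{Pr}_{[0,c']}\langle\zeta,z\rangle\,d\mathfrak m_j .$$
By invariance, $F_j(z)=A_jz$ for $\|z\|\le1$, where $A_j=\frac12\int\zeta\otimes\zeta\,d\mathfrak m_j$ acts as a scalar on each plane. By (4.2), the sum $\sum_jA_j$ acts on plane $i$ as a scalar not exceeding $\lambda_i-1$. We can thus choose a nonnegative multiple $\mathfrak n_i$ of arc length on the unit circle of plane $i$ so that
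$$F(z)=z+\sum_jF_j(z)+\sum_i\int\zeta\,\operatorname{Pr}_{[-1,1]}\langle\zeta,z\rangle\,d\mathfrak n_i$$
equals $(\lambda_iz_i)_i$ for $\|z\|\le1$.

The field $F$ is the gradient of a convex function that is invariant under rotation of each plane. On plane $j_0$ it therefore has the form $\lambda(|z|)z$. Here $\lambda\ge1$ is continuous, $\lambda(1)=\lambda_{j_0}$, and $r\lambda(r)$ is nondecreasing. By dominated convergence, $\lambda(r)\to1$ as $r\to\infty$. Choose $R>1$ with $\lambda(R)=2$. Then $R\ge\lambda_{j_0}/2\ge25$.

*Step 3: the orbit.* Let $\zeta_*=1-\mathrm i$ in plane $j_0$, and put
$$F_*(z)=2\zeta_*\big(\operatorname{Pr}_{[R/2,R]}\langle\zeta_*,z\rangle-R/2\big).$$
This field vanishes for $\|z\|\le R/\sqrt8$.

Start in plane $j_0$ at $x_0=R$, with the field $F+F_*$. Then $g_0=(3-\mathrm i)R$ and $v_0=(3-\mathrm i)/(10R)$. The next iterate is the point of the search line nearest to the origin. It has norm $R/\sqrt{10}$, and the new state has momentum $1/10$. From there the orbit follows (4.1) until it enters the unit disc.

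Its first point in the disc has norm greater than $1/e$. Indeed, we always have $\cos\vartheta>1/11$. For $1<|x_k|\le5$ we have $\lambda(|x_k|)\ge\lambda_{j_0}/5\ge10$, and so $\cos\vartheta\ge1/\sqrt2$.

We can now apply Lemma 4.1 successively for $j=j_0,j_0+1,\dots$. This gives functions $\psi_j(z_{j-1},z_j,z_{j+1})$, dominated by $\mathfrak m_j$ with densities $\varsigma_j$. The points of stage $j$ lie in the sum of the planes $j$ and $j+1$, and have norm in $(\varrho_{j+1},\varrho_j]$. By property 1, they are outside the support of every $\psi_i$ with $i\ne j$:

- for $i<j$ they are too small;
- for $i=j+1$ they are too large;
- for $i>j+1$ they satisfy $z_i=z_{i+1}=0$.

The initial points outside the unit disc avoid all the supports for the last two reasons. We have therefore constructed an orbit of $F+F_*+\sum_j\nabla\psi_j$.

*Step 4: the control problem.* We have
$$F_j(z)+\nabla\psi_j(z)=\int\zeta\Big[(1+\varsigma_j)\operatorname{Pr}_{[0,c]}\langle\zeta,z\rangle+\operatorname{Pr}_{[c,c']}\langle\zeta,z\rangle-c\Big]d\mathfrak m_j .$$
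Let $\mathcal O$ be the disjoint union of the following measure spaces, with the indicated control intervals.

| Measure | Interval $[a,b]$ |
|---|---|
| $(1+\varsigma_j)\,\mathfrak m_j$ | $[0,c]$ |
| $\mathfrak m_j$ | $[c,c']$ |
| $\mathfrak n_i$ | $[-1,1]$ |
| mass $2$ at $\zeta_*$ | $[R/2,R]$ |

Define $S^*z=\langle\zeta,z\rangle$. Then
$$SS^*\le6\operatorname{diag}(\lambda_i-1)+2\,\zeta_*\otimes\zeta_* .$$
Thus $S$ is bounded, and $\sigma_j^2\le6\Lambda(j/3)^{-\alpha}/20\le\Lambda j^{-\alpha}$ for large $j$.

Since $\sum_j\int c^2\,d\mathfrak m_j<\infty$, the pointwise projection of zero onto $[a,b]$ is square integrable. Hence $\mathcal C\neq\emptyset$. Take $\gamma=1$ and $y_d=S\operatorname{Pr}_{\mathcal C}(0)$. Then the field of Step 3 is exactly the gradient (2.2), and $\bar q=0$. Our orbit is therefore the Fletcher–Reeves sequence for this problem.

*Step 5: counting iterations.* Stage $j$ has at least $(\lambda_j\ell_j)^2$ iterates, and $f_k\ge\varrho_{j+1}^2/2$ for all of them. Let $c_0=1/(3\log(1/\varrho))$. For large $\tau$ it follows that $N(\tau)\ge(\lambda_j\ell_j)^2$ with $j=\lfloor c_0\tau\rfloor$. Now (4.3) gives the assertion, because the sequence $i^{-\alpha}$ is nonincreasing and its sum diverges. ∎

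## 5 Conclusions

With exact line search, the dual Fletcher–Reeves method for (1.1)–(1.2) converges faster than every algebraic rate. This holds uniformly in the discretization, without restarts and without strict complementarity. Under a measure condition on the adjoint state the convergence is linear. For general operators, the iteration count is controlled by the partial sums of the squared singular values. For the power laws of Theorem 4.1, these sums give the exact worst-case order of $\log N(\tau)$.

We have not shown that the heat equation itself, with constant bounds, attains the lower bounds of Section 4. We make no claim that the factors $\kappa^4$ and $\tau^3$ are optimal. The extension to inexact line searches is left for future work.

## Appendix. Proof of Lemma 4.1

Dividing the function by $\lambda$ multiplies $v$ and $\ell$ by $\lambda$, so we may assume $\lambda=1$. We also dilate space by $e^4$. For $z=(z_1,z_2)$ write $s=-\log|z|$. The orbit then starts with $-4\le s<-3$. Put
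$$\mu=1/m,\qquad D=\operatorname{diag}(1+\mu,1),\qquad \ell'=(1+\mu)\ell\ge\lambda'\ell\ge m^{12}.$$
Define $\vartheta\in(0,\pi/2)$ and $\varepsilon>0$ by $\tan\vartheta=1/\ell'$ and $\cos\vartheta=e^{-\varepsilon^2}$. Then $\varepsilon^2\le1/(2\ell'^2)$. Moreover, $\ell'\varepsilon$ is a smooth function of $\varepsilon$, with value $1/\sqrt2$ at zero.

Let $\eta=\varepsilon^{20}$. We write $A\lesssim B$ if $|A|\le C\log^C(1/\varepsilon)\,B$. Only derivatives up to a fixed order occur, all constants are absolute, and $m_0$ is taken sufficiently large.

### A.1 Domination by plane waves

Let $\psi(z)=\Psi(Az)$ on $\mathbb C^3=\mathbb R^6$, where $A=\operatorname{diag}(1,1/d_1,1/d_2)$ and $0<d_j\le1$. Suppose that $\Psi$ is smooth, is supported in a fixed ball, vanishes near zero, and satisfies $\|\Psi\|_{C^{10}}\le E$. We claim:

$(*)$ *The function $\psi$ is dominated by an invariant measure that depends only on $A$ and $E$, and has cost at most $C\|A\|^2E$.*

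We use the classical plane wave decomposition [8]; see [10] for a related use with piecewise linear ridge functions. Fourier inversion in polar coordinates gives
$$\Psi(y)=\int_{\mathbb S^5}\Psi_\zeta(\langle\zeta,y\rangle)\,d\zeta,\qquad \Psi_\zeta(c)=\frac1{2(2\pi)^6}\int_{\mathbb R}\hat\Psi(r\zeta)\,|r|^5e^{\mathrm irc}\,dr .$$
Four integrations by parts show that $|\Psi_\zeta'''(c)|\le CE(1+|c|)^{-4}$. We also have $\Psi_\zeta''(\infty)=0$, $\Psi_{-\zeta}(-c)=\Psi_\zeta(c)$ and $\nabla\Psi(0)=0$. Consequently
$$\nabla\Psi(y)=-2\int_{\mathbb S^5}\int_0^\infty\Psi_\zeta'''(c)\,\zeta\,\operatorname{Pr}_{[0,c]}\langle\zeta,y\rangle\,dc\,d\zeta .$$
The image of $2CE(1+c)^{-4}\,dc\,d\zeta$ under $\zeta\mapsto A\zeta$ has the properties stated in $(*)$.

A sum of dominated functions is dominated by the sum of the corresponding measures.

### A.2 A polygon leading from one plane to the other

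For $0<s<L$ let
$$\Theta(s)=\frac L{L-s}-\frac Ls,\qquad X(s)=\frac{(1,e^{\Theta(s)})}{\sqrt{1+e^{2\Theta(s)}}}.$$
Extend $X$ by $(1,0)$ for $s\le0$ and by $(0,1)$ for $s\ge L$. This is a smooth curve of unit vectors. Fix $L\ge1$ so large that $|X'|\le1$, and put $\varrho=e^{-L-8}$.

Differentiation gives $|X_j^{(r)}|\le CX_j(1+|\log X_j|)^{2r}\lesssim X_j+\eta$. The case $r=1$ and Gronwall's lemma then show that
$$X_j^{(r)}(s')\lesssim X_j(s)+\eta\qquad\text{for }|s'-s|\le\varepsilon^2.\tag{A.1}$$

For a function $w$ to be determined, consider
$$x_k=e^{-s_k}e^{\mathrm i\phi_kD}X(s_k),\qquad s_{k+1}=s_k+\varepsilon^2,\qquad \phi_{k+1}=\phi_k+\varepsilon w(s_k),$$
$$v_k=-\ell'\,\frac{x_{k+1}-x_k}{\langle\mathrm iDx_k,\,x_{k+1}-x_k\rangle}.\tag{A.2}$$
Since $\mathrm iD$ is skew, $\mathrm iDx_k$ may be replaced by $\mathrm iDx_{k+1}$ in the denominator. We shall choose $w$ so that $\langle v_k-v_{k-1},v_{k-1}\rangle=0$.

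For $w_\pm$ near $\sqrt2$, and with $X=X(s)$, define $Y_\pm$ and $Z_\pm$ by
$$Y_\pm=\pm\frac{e^{\mp\varepsilon^2}e^{\pm\mathrm i\varepsilon w_\pm D}X(s\pm\varepsilon^2)-X}{\varepsilon},\qquad \frac{Y_\pm}{\langle\mathrm iDX,Y_\pm\rangle}=\frac{\mathrm iDX}{|DX|^2}+\varepsilon Z_\pm .$$
Taylor expansion gives
$$Y_\pm=\mathrm iw_\pm DX+\varepsilon\big(X'-X\mp\tfrac12w_\pm^2D^2X\big)+O(\varepsilon^2).$$
Thus $Z_\pm$ is smooth in $(s,w_\pm,\varepsilon,\mu)$, including at $\varepsilon=0$, where $\mu$ is treated as a real parameter. By definition $\langle\mathrm iDX,Z_\pm\rangle=0$, and
$$Z_\pm\big|_{\varepsilon=0}=\frac1{|DX|^2}\Big(\frac{X'-X}{w_\pm}\mp\frac{w_\pm}2D^2X\Big).\tag{A.3}$$

Take $s=s_k$, $w_+=w(s_k)$ and $w_-=w(s_{k-1})$. Then $v_k$ and $v_{k-1}$ are given, with the upper and the lower sign respectively, by
$$-\ell'e^{s_k}e^{\mathrm i\phi_kD}\Big(\frac{\mathrm iDX}{|DX|^2}+\varepsilon Z_\pm\Big).$$
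The required orthogonality is therefore the equation $\mathcal F:=\langle Z_+-Z_-,Z_-\rangle=0$.

At $\varepsilon=\mu=0$ and $w_\pm=\sqrt2$, formula (A.3) gives
$$\mathcal F=0,\qquad \frac{\partial\mathcal F}{\partial w_+}=-\frac{|X'|^2}{2\sqrt2},\qquad \frac{\partial\mathcal F}{\partial w_-}=-\frac{4-|X'|^2}{2\sqrt2}.$$
The ratio of these derivatives is at most $1/3$. The implicit function theorem applies uniformly in $s$, because $X$ is locally constant outside a compact interval. For small $\varepsilon$ and $\mu$ it provides a closed interval $\mathcal W$ around $\sqrt2$ on which $\mathcal F=0$ is equivalent to
$$w_-=\Phi(s,w_+;\varepsilon,\mu).$$
Here $\Phi$ is smooth with bounded derivatives, maps $\mathcal W$ into itself, and satisfies $|\partial_{w_+}\Phi|\le\frac12$.

By contraction, the equation
$$w(s)=\Phi\big(s+\varepsilon^2,\,w(s+\varepsilon^2);\,\varepsilon,\mu\big)$$
has a unique solution $w:\mathbb R\to\mathcal W$. This solution is smooth in $(s,\varepsilon,\mu)$, with uniformly bounded derivatives. To see this, differentiate the fixed point iteration started at $\sqrt2$. Each derivative reappears with a coefficient of modulus at most $\frac12$. The other terms involve derivatives of lower total order, or of the same order with fewer $\varepsilon$-derivatives. Induction and the Arzelà–Ascoli theorem give the claim. For $\varepsilon=\mu=0$ we have $w\equiv\sqrt2$.

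### A.3 The required gradients

With this $w$, put
$$\Delta(s)=Z_-\big(s,w(s-\varepsilon^2)\big)-Z_+\big(s,w(s)\big),\qquad G=\frac{\Delta}{\ell'\varepsilon|\Delta|^2}.$$
Then (A.2) is an orbit of any field that takes at $x_k$ the value
$$g_k=\frac{v_k-v_{k-1}}{|v_k-v_{k-1}|^2}=e^{-s_k}e^{\mathrm i\phi_kD}G(s_k).\tag{A.4}$$
We need three properties of $G$.

First, for $s\le0$ the choice $w_-=\vartheta/((1+\mu)\varepsilon)$ gives $Z_-=0$. For $s\ge L+\varepsilon^2$ the choice $w_-=\vartheta/\varepsilon$ does the same. By uniqueness these are the values of $\Phi$ there. Substitution yields
$$G=(1+\mu)X\quad\text{for }s\le-1,\qquad G=X\quad\text{for }s\ge L+1.\tag{A.5}$$
In these two ranges, (A.2) is the planar motion (4.1) with momentum $\ell$ and $\ell'$, respectively.

Second, let $\partial^\pm$ be the forward and backward difference quotients with step $\varepsilon^2$. By its definition, the $j$-th component of $Z_\pm$ has the form $\alpha_\pm X_j+\beta_\pm\partial^\pm X_j$ with smooth coefficients. At $\varepsilon=0$ these coefficients are the ones in (A.3). In particular $\beta_+=\beta_-$ there, because $w_+=w_-$. It follows that
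$$G_j=G_j^0X_j+\varepsilon\big(c_0X_j+c_1\partial^-X_j+c_2\partial^+\partial^-X_j\big),\qquad G_j^0=\frac{\sqrt2\,|DX|^2D_{jj}^2}{w|_{\varepsilon=0}\,|D^2X|^2}.$$
The complex coefficients $c_0,c_1,c_2$ are bounded together with their derivatives. The function $G_j^0$ is real, and $G_j^0-1$ is $O(\mu)$ together with its derivatives. By (A.1),
$$\big(G_j-G_j^0X_j\big)^{(r)}\lesssim\varepsilon(X_j+\eta).\tag{A.6}$$

Third, the relation $\langle\mathrm iDX,G\rangle=0$ says that
$$\mathcal T:=X_1\operatorname{Im}G_1=-\frac{X_2\operatorname{Im}G_2}{1+\mu}.\tag{A.7}$$
Applying (A.6) to the smaller component, we obtain
$$\mathcal T^{(r)}\lesssim\varepsilon\min(X_1,X_2)^2\qquad\text{wherever }X_1X_2\ge\eta.\tag{A.8}$$

### A.4 Interpolation of the gradients

Fix three smooth cutoff functions with values in $[0,1]$:

- $\chi$ vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$;
- $\chi_0$ equals $1$ on $[-2,L+2]$ and is supported in $(-3,L+3)$;
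- $\chi_1$ equals $1$ near $1$ and is supported in $(\frac12,2)$.

We construct $\psi$ from three terms.

*The real parts.* Let
$$\Gamma_j=G_j^0+\chi(X_j/\eta)\Big(\frac{\operatorname{Re}G_j}{X_j}-G_j^0\Big).$$
By (A.1) and (A.6), $\Gamma_j-1$ is $O(\mu)$ together with its derivatives. Define $U$ by $U(0)=0$ and $U'=-\frac12e^{-2s}\sum_j\Gamma_j'X_j^2$, and put
$$\psi^{(1)}(z)=\chi_0(s)\Big[U(s)+\tfrac12\big(\Gamma_1(s)-\lambda'\big)|z_1|^2+\tfrac12\big(\Gamma_2(s)-1\big)|z_2|^2\Big].$$
Then $\|\psi^{(1)}\|_{C^{10}}\le C\mu$. Consider a point with $|z_j|=e^{-s}X_j(s)$ and $-2\le s\le L+2$. By the choice of $U$, the gradient of $\frac12(\lambda'|z_1|^2+|z_2|^2)+\psi^{(1)}$ at this point is $(\Gamma_1z_1,\Gamma_2z_2)$. On each coordinate plane this gradient is radial, with coefficient $1+O(\mu)$.

We can now specify the orbit. It follows (4.1) for this gradient from the given state until it first has $s\ge-2$. By (A.5), that state has the form (A.2) for a suitable phase. The orbit follows (A.2) until it first has $s\ge L+\frac32$, and then follows (4.1) in the second plane. Every step increases $s$ by an amount comparable to $\varepsilon^2$. It remains to obtain (A.4) at the iterates with $-1<s_k<L+1$.

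*The imaginary parts.* Let
$$\psi^{(2)}(z)=\frac{|z|^2}m\,\mathcal T(s)\,\chi\Big(\frac{X_1(s)X_2(s)}\eta\Big)\prod_{j=1}^2\chi_1\Big(\frac{|z_j|}{|z|X_j(s)}\Big)\,\sin\big(m\arg z_1-(m+1)\arg z_2\big),$$
extended by zero. This function is smooth and is supported in $0<s<L$.

At the iterates the argument of the sine is zero modulo $2\pi$, because $m(1+\mu)=m+1$. By (A.7),
$$\nabla\psi^{(2)}(x_k)=\chi(X_1X_2/\eta)\,e^{-s_k}e^{\mathrm i\phi_kD}\,\mathrm i\operatorname{Im}G(s_k).$$

On the support of $\psi^{(2)}$ we have $|\Theta|\le20\log(1/\varepsilon)$. A partition of unity by integer translates in the variable $\Theta$ splits $\psi^{(2)}$ into $O(\log(1/\varepsilon))$ pieces. On each piece, $X_j$ and $|z_j|$ are comparable to a constant $d_j\le1$. By (A.1) and (A.8), the $C^{10}$ norm of the piece in the variables $z_j/d_j$ is
$$\lesssim m^9\varepsilon\min(d_1,d_2)^2.\tag{A.9}$$

*The remainder.* After adding $\psi^{(1)}+\psi^{(2)}$, the gradient differs from (A.4) only at iterates with $-1<s_k<L+1$ and $\min(X_1,X_2)\le3\eta$. By (A.6) and (A.7), the missing vector $e_k$ satisfies $|e_k|\le C\eta$.

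The norms of the iterates are separated by a constant multiple of $\varepsilon^2$. Multiply $\langle e_k,z-x_k\rangle$ by a bump that equals $1$ near $x_k$ and has radius a small multiple of $\varepsilon^2$. Let $\psi^{(3)}$ be the sum of these functions. Their supports are disjoint and contain no other iterates. Hence (A.4) now holds exactly, and
$$\|\psi^{(3)}\|_{C^{10}}\le C\eta\,\varepsilon^{-18}=C\varepsilon^2 .$$

### A.5 End of the proof

Let $\psi$ be the product of $\psi^{(1)}+\psi^{(2)}+\psi^{(3)}$ with a fixed cutoff in $z_0$ that equals $1$ near zero and is supported in $|z_0|<1$. Apply $(*)$ to the first and third terms and to each piece of the second. By (A.9), $\psi$ is dominated by an invariant measure of cost at most
$$C\mu+Cm^9\varepsilon\log^C(1/\varepsilon)+C\varepsilon^2\le C_1/m,$$
because $\varepsilon\le m^{-12}$.

This measure depends only on the scalings and on the bounds for the $C^{10}$ norms. It is therefore independent of the initial state.

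The orbit spends at least $L\varepsilon^{-2}-1\ge\ell'^2\ge(\lambda'\ell)^2$ steps in $0\le s\le L$. Its first state with $s\ge L+4$ lies in the second plane, satisfies $s<L+5$, and has momentum $\ell'=(1+1/m)\ell$. Undoing the dilation and the normalization of $\lambda$ gives all assertions of the lemma. ∎
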